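# Integrated square error of kernel regression estimators when the design depends on the past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall's (1984) central limit theorem for weighted integrated square error is extended to regressors that may depend on earlier responses. The errors are martingale differences with bounded average fourth moment, and the window size satisfies only $h\to0$ and $nh^p\to\infty$. Suppose the variance-weighted empirical distribution of the regressors has a weak limit with square integrable density. We show that the stochastic part of integrated square error is asymptotically normal as soon as the fixed-design variance formula converges to its usual limit. No stationarity, mixing or rate of convergence is assumed. For fixed designs with i.i.d. errors and constant weight, the condition is also necessary. Under Hall's smoothness assumptions and a further design condition, the bias can be included. The result then contains Hall's theorem, and applies to long memory linear regressors with a smooth innovation density.

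*AMS subject classifications.* Primary 62G20; secondary 60F05, 62M10.

*Key words and phrases.* Adaptive design, central limit theorem, ergodic process, integrated square error, kernel regression, martingale.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be observations in $\mathbb R^p\times\mathbb R$, let $K$ be a density, and put $K_h(x)=h^{-p}K(x/h)$. The estimator of Nadaraya (1964) and Watson (1964) for the regression function $\mu$ is

$$\hat\mu_n(x)=\frac{n^{-1}\sum_iY_iK_h(x-X_i)}{\hat f_n(x)},\qquad \hat f_n(x)=n^{-1}\sum_iK_h(x-X_i).$$

Hall (1984, Theorem 1) proved that for independent and identically distributed observations the weighted integrated square error

$$I_n=\int_A\{\hat\mu_n(x)-\mu(x)\}^2\hat f_n^2(x)v_n(x)\,dx,$$

suitably centred, is asymptotically normal whenever $h\to0$ and $nh^p\to\infty$. His argument conditions on the regressors.

In an autoregression or a sequential experiment, later regressors depend on earlier errors, so conditioning is no longer available. Nor is it enough to approximate $\hat\mu_n-\mu$ to first order by its counterpart for independent data. The stochastic part of $I_n$ has a mean about $h^{-p/2}$ times its standard deviation, and a direct comparison needs a relative error of $o(h^{p/2})$. We shall show that, nevertheless, no rate is needed. Our conclusions are as follows. In all of them the errors are martingale differences with bounded average fourth moment.

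(i) Suppose the variance-weighted empirical distribution of the design has a limit with square integrable density. Then one scalar condition, that the fixed-design variance formula has its usual limit, gives the central limit theorem for the stochastic part of $I_n$. The rule by which $X_i$ depends on the past is otherwise arbitrary (Theorem 1). The condition is necessary for fixed designs with i.i.d. errors and constant weight (Theorem 4).

(ii) Under Hall's smoothness assumptions and a condition on the predictable part of the bias, his full expansion holds with the same constants. His Theorem 1 is a special case (Theorem 2).

(iii) For stationary ergodic data, the conclusion in (i) holds for every $h$ with $h\to0$ and $nh^p\to\infty$ if the regressor has a bounded conditional density given the past at some lag. The conclusion in (ii) holds if, in addition, that density is smooth and distinct regressors do not cluster. No mixing is required. Versions under polynomial strong mixing need no conditional density (Theorem 3).

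(iv) On a bounded set, the weight may be perturbed in any data-dependent way by $o_p(h^{p/2})$, and this order cannot be relaxed (Theorem 5).

The closest earlier results are central limit theorems for integrated square error and related $U$-statistics under mixing. See Tenreiro (1997), Hjellvik, Yao and Tjøstheim (1998), Fan and Li (1999), Gao and Hong (2008) and Kim, Luo and Kim (2011). These prescribe a rate of decay for the mixing coefficients, geometric in most applications. Atchadé and Cattaneo (2011) treat Markov chains. Leucht and Neumann (2013) work under ergodicity, but with a fixed kernel and a non-normal limit. Wang and Phillips (2012) treat integrated regressors, which our conditions exclude. Recent work on singular designs (Kankanala and Zinde-Walsh, 2022) and on many simultaneous statistics (Imai and Koike, 2025) goes in other directions. We know of no earlier version of Hall's theorem for general adaptive designs or under ergodicity without a dependence rate. Our design condition plays the part of the stability condition of Lai and Wei (1982) in linear regression.

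Several devices in the proofs are borrowed. Stopping a martingale at a prescribed variance and completing it with independent variables is classical (Dvoretzky, 1972), and we use Lindeberg's method in the manner of Bolthausen (1982). The idea of running a separate clock in each small cell of the design space appears in Neumann and Kreiss (1998), who obtained uniform approximations for mixing autoregressions. Conditional densities are used as in Györfi (1981) and Wu and Mielniczuk (2002). The step that removes the need for a rate is Lemma 2. It shows that a small predictable change in the design has a small effect on the *centred* statistic, without loss of the factor $h^{-p/2}$.

The results are stated in Section 2 and proved in Section 3.

## 2. Results

The following assumptions hold throughout. The set $A\subseteq\mathbb R^p$ is a rectangle, possibly unbounded, and $A^\varepsilon$ is its open $\varepsilon$-neighbourhood for a fixed $\varepsilon>0$. The kernel $K$ is a bounded density vanishing for $|x|>\lambda$. The window size $h=h(n)$ is nonrandom, with

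$$h\to0,\qquad N\equiv nh^p\to\infty .$$

Put $\kappa(u)=\int K(x)K(x+u)\,dx$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^p)$, and $\|\cdot\|_4$ for the norm of $L^4(\mathbb R^p)$.

The observations may form a triangular array. For each $n$ there are $\sigma$-fields $\mathcal F_{n0}\subseteq\dots\subseteq\mathcal F_{nn}$ such that $X_i$ is $\mathcal F_{n,i-1}$-measurable and $Y_i$ is $\mathcal F_{ni}$-measurable. Let $E_i$ denote expectation given $\mathcal F_{ni}$, with $E_i=E_0$ for $i<0$. The errors $e_i=\{Y_i-\mu(X_i)\}1(X_i\in A^\varepsilon)$ satisfy

$$E_{i-1}e_i=0,\qquad \sum_{i=1}^nEe_i^4=O(n).\tag{2.1}$$

The conditional variances $\sigma_i^2=E_{i-1}e_i^2$ may be unbounded and may depend on the whole past. The weight $v_n$ is $\mathcal F_{n0}$-measurable, and for a bounded, measurable, nonrandom $v\ge0$,

$$\sup_x|v_n(x)-v(x)|\to0\quad\text{in probability}.\tag{2.2}$$

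All weights are taken to be zero outside $A$.

Let $\nu_n$ be the measure that puts mass $\sigma_i^2/n$ at $X_i$, $1\le i\le n$. Our design conditions are that, for a nonrandom, nonnegative $m\in L^1\cap L^2$,

$$\int g\,d\nu_n\to\int gm\quad\text{for each bounded continuous }g,\tag{2.3}$$

$$h^{-p}\iint\kappa^2\{(y-z)/h\}\,\nu_n(dy)\,\nu_n(dz)\to\int\kappa^2\int m^2,\tag{2.4}$$

both in probability. Define

$$\alpha_1=2\int\kappa^2\int m^2v^2,\qquad C_n=N^{-2}\sum_i\sigma_i^2\int_AK^2\{(x-X_i)/h\}v_n(x)\,dx.$$

Let $\tilde\mu_n$ be obtained from $\hat\mu_n$ on replacing each $Y_i$ by $\mu(X_i)$, as in the test of Härdle and Mammen (1993). Put

$$U_n=nh^{p/2}\Big\{\int_A(\hat\mu_n-\tilde\mu_n)^2\hat f_n^2v_n-C_n\Big\},\qquad S_n(\beta)=n^{1/2}\int_A(\hat\mu_n-\tilde\mu_n)\hat f_n\beta .$$

We say that $W_n\to W$ *independently of* $\mathcal F_{n0}$ if $E\{1_{B_n}g(W_n)\}-P(B_n)Eg(W)\to0$ for all $B_n\in\mathcal F_{n0}$ and all bounded continuous $g$. For a standard normal limit this is Hall's notion of asymptotic independence.

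**THEOREM 1.** *Assume (2.1)–(2.4), and let $\beta$ be bounded, measurable and nonrandom. Then $(U_n,S_n(\beta))$ converges, independently of $\mathcal F_{n0}$, to a pair of independent centred normal variables with variances $\alpha_1$ and $\int_A\beta^2m$.*

*If $\alpha_1>0$ and $W_{ij}=\int K_h(x-X_i)K_h(x-X_j)v(x)\,dx$, then also*

$$\sum_{i\ne j}e_ie_jW_{ij}\Big/\Big(2\sum_{i\ne j}e_i^2e_j^2W_{ij}^2\Big)^{1/2}\to N(0,1).\tag{2.5}$$

Thus the usual Studentized test of a simple hypothesis about $\mu$ needs no correction for feedback. No smoothness of $\mu$ or $m$ is involved.

To include the bias we need Hall's smoothness conditions.

**(S)** $\int zK(z)\,dz=0$ and $\int zz^TK(z)\,dz=kI$. The function $f$ is nonnegative and integrable on $A^\varepsilon$. The first derivatives of $f$, and the first and second derivatives of $\mu$, are bounded and uniformly continuous on $A^\varepsilon$.

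Here $f$ is the limiting design density, and (S) implies that it is bounded. For $x\in A$ define

$$G_j(x)=\{\mu(X_j)-\mu(x)\}K_h(x-X_j),\qquad g_n=n^{-1}\sum_jG_j,$$

$$\Gamma r(x)=\int\{\mu(y)-\mu(x)\}K_h(x-y)r(y)\,dy,\qquad \gamma=k\big(\nabla f\cdot\nabla\mu+\tfrac12f\Delta\mu\big),$$

and set these functions equal to zero elsewhere. Let $\alpha_2=4\int\gamma^2v^2m$.

Fix $s>1+p/2$. For a function $r$ on $A^\varepsilon$, let $\|r\|_{(s)}$ be the least Sobolev norm $\{\int|\hat r(\omega)|^2(1+|\omega|^2)^s\,d\omega\}^{1/2}$ of an extension of $r$ to $\mathbb R^p$.

**(B)** There are integers $d=d(n)\ge1$ with $dh\to0$ such that

$$n^{-1}\sum_jE_{j-d}G_j=\Gamma f+r_1+r_2+\Gamma r_3,\tag{2.6}$$

where $r_1$ is $\mathcal F_{n0}$-measurable and

$$\|r_1\|_4=o_p(h^2+N^{-1/2}),\qquad\|r_2\|=o_p(n^{-1/2}+h^{2+p/2}),\qquad\|r_3\|_{(s)}=o_p(1).$$

Unless $d\equiv1$, we also require that for a constant $C$,

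$$P(X_i,X_j\in A^\varepsilon,\ |X_i-X_j|\le t)\le Ct^p\qquad(i\ne j,\ t>0).\tag{2.7}$$

The three remainders correspond to a design fixed in advance, to weak dependence, and to dependence that may be strong but acts smoothly.

**THEOREM 2.** *Assume (2.1)–(2.4), (S), (B) and $\alpha_1\alpha_2>0$. Then*

$$I_n=C_n+\int_Ag_n^2v_n+(n^{-2}h^{-p}\alpha_1+n^{-1}h^4\alpha_2)^{1/2}Z_n,\tag{2.8}$$

*where $Z_n\to N(0,1)$ independently of $\mathcal F_{n0}$. The hypotheses hold under the conditions of Theorem 1 of Hall (1984), with $\mathcal F_{n0}=\sigma(X_1,\dots,X_n)$.*

In Hall's case $m=\sigma^2f$ on $A^\varepsilon$, and (2.8) is his expansion (2.3). Our $\alpha_2$ agrees with his formula (3.22); the factor $f$ is missing from the definition in his Section 2.

We turn to time series. By the *ergodic case* we mean the following. The pairs $(X_i,Y_i)$ and increasing $\sigma$-fields $\mathcal F_i$, $i\in\mathbb Z$, are generated from $(X_0,Y_0)$ and $\mathcal F_0$ by an invertible, ergodic, measure-preserving shift. We take $\mathcal F_{ni}=\mathcal F_i$, assume (2.1), and suppose that $X_0$ has a bounded density $f$ on $A^\varepsilon$. Put $m(x)=E(e_0^2\mid X_0=x)f(x)$ on $A^\varepsilon$ and $m=0$ elsewhere. Let $\alpha(j)$ be the strong mixing coefficient between $\mathcal F_0$ and $\sigma(X_j,Y_j)$.

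**THEOREM 3.** *Consider the ergodic case.*

(i) *Suppose that for some fixed $d$ the law of $X_0$ given $\mathcal F_{-d}$ has a density $f_0$ on $A^\varepsilon$, with $E\|f_0\|_\infty<\infty$. Then (2.3) and (2.4) hold. If also (S) and (2.7) hold and $E\|f_0-f\|_{(s)}<\infty$, then (B) holds.*

(ii) *Suppose that $E|e_0|^b<\infty$ for some $b>4$, and that $\sum_{j\le n}\alpha(j)^{1-4/b}=o(nh^p)$. Then (2.3) and (2.4) hold. If also (S) and (2.7) hold and $\alpha(j)=O(j^{-\vartheta})$ for some $\vartheta>\max(1,p-1)$, then (B) holds.*

For example, take a stationary ergodic autoregression with $X_i=(Y_{i-1},\dots,Y_{i-p})$, a bounded transition density and errors with finite fourth moment. Part (i) applies with $d=p+1$, so Theorem 1 holds however slowly the chain forgets its past.

As a second example, let

$$X_i=\sum_{j\ge1}B_j\eta_{i-j},\qquad B_1=I,\qquad\sum_j|B_j|^2<\infty .$$

Suppose the pairs $(\eta_i,Y_i-\mu(X_i))$ are i.i.d. with zero means and finite fourth moments. The two components may be dependent. Suppose that $\eta_0$ has a density in the Sobolev space of order $s$, and that $K$ and $\mu$ are as in (S). With $d=2$, the function $f_0$ is a translate of that density, and all the conditions of part (i) follow. Hence, if $\alpha_1\alpha_2>0$, (2.8) holds for every $h$ with $h\to0$ and $nh^p\to\infty$, however long the memory.

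The next result shows that (2.4) cannot be omitted, or replaced by consistency of $\hat f_n$.

**THEOREM 4.** *Let $A=\mathbb R^p$ and $v_n=v=1$.*

(i) *Suppose the design is nonrandom, the errors are i.i.d. with a fixed nondegenerate law satisfying (2.1), and (2.3) holds. Then $U_n\to N(0,\alpha_1)$ if and only if (2.4) holds.*

(ii) *There is an adaptive design with $p=1$ and standard normal errors such that, along a subsequence, (2.3) holds, $\|\hat f_n-m\|\to0$, and $U_n$ has a non-normal limit.*

Hall allowed the weight to be any function of the design satisfying his version of (2.2). Under feedback a rate is needed, and we can identify it.

**THEOREM 5.** *Let $A$ be bounded.*

(i) *Theorems 1 and 2 remain true if $v_n$ is replaced, in the centring terms as well, by any random weight $v_n^*$ with $\sup|v_n^*-v_n|=o_p(h^{p/2})$.*

(ii) *For each $p$ there is an autoregression satisfying (2.1), (2.3) and (2.4), and a weight $v_n^*$ depending only on $X_1,\dots,X_n$ with $\sup|v_n^*-v|\le h^{p/2}$, for which $U_n$ does not converge to $N(0,\alpha_1)$.*

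Part (i) covers $\int_A(\hat\mu_n-\mu)^2$ when $f$ is bounded away from zero on $A^\varepsilon$ and $\sup_A|\hat f_n-K_h*f|=o_p(h^{p/2})$. Take $v_n=(K_h*f)^{-2}$ and $v_n^*=\hat f_n^{-2}$ in Theorem 2.

## 3. Proofs

The letter $C$ denotes constants not depending on $n$. We take $n$ so large that $\lambda h<\varepsilon$ and $N\ge1$. By changing $v_n$ on an $\mathcal F_{n0}$-event of vanishing probability, we may assume that $\sup|v_n-v|$ is bounded by a nonrandom sequence tending to zero.

We use two martingale inequalities. For martingale differences $\xi_i$ in a Hilbert space (Pinelis, 1994, Theorem 4.1),

$$E\max_j\Big\|\sum_{i\le j}\xi_i\Big\|^4\le C\Big\{E\Big(\sum_iE_{i-1}\|\xi_i\|^2\Big)^2+\sum_iE\|\xi_i\|^4\Big\}.\tag{3.1}$$

If $S$ is a sum of real martingale differences whose conditional variances add to $V$, then stopping and Chebyshev's inequality give

$$P(|S|>x)\le a/x^2+P(V>a).\tag{3.2}$$

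We call $V$ the predictable variation of $S$.

A *cube* $Q$ is a half-open cube of the lattice $h\mathbb Z^p$. For an integer $q\ge1$, a *cell* $c$ is a half-open cube of the lattice $(h/q)\mathbb Z^p$, and $y_c$ is its centre. The histogram $H_q\nu$ of a measure $\nu$ equals $(q/h)^p\nu(c)$ on $c$. We identify a density with its measure. Then $H_q$ is a contraction of $L^2$, and $H_qg\to g$ in $L^2$ as $h\to0$. Put

$$\phi_y=h^{p/2}K_h(\cdot-y),\qquad a(y,z)=\int\phi_y\phi_zv,\qquad\mathcal E(\nu)=h^{-p}\iint a^2(y,z)\,\nu(dy)\,\nu(dz).$$

The function $a$ is bounded and vanishes for $|y-z|>2\lambda h$. If $y$ and $y'$ lie in the same cell, then

$$\|\phi_y-\phi_{y'}\|\le\delta_q\equiv\sup_{|u|\le\sqrt p/q}\|K(\cdot+u)-K\|,$$

and $\delta_q\to0$ as $q\to\infty$. Consequently, if $\nu$ and $\nu'$ give the same mass to every cell,

$$|\mathcal E(\nu)-\mathcal E(\nu')|\le C\delta_qh^{-p}\sum_Q\nu(Q)^2=C\delta_q\|H_1\nu\|^2,\tag{3.3}$$

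with $C$ independent of $q$. Also $a(y,y-hu)\to\kappa(u)v(y)$ at each Lebesgue point $y$ of $v$. By dominated convergence and continuity of translation in $L^2$,

$$\mathcal E(g^{(n)})\to\int\kappa^2\int v^2g^2\qquad\text{whenever }g^{(n)}\to g\text{ in }L^2.\tag{3.4}$$

**PROOF OF THEOREM 1.** We first show that the scalar condition (2.4) controls the design on cells much smaller than the window.

**LEMMA 1.** *For any random finite measures $\nu_n$, conditions (2.3) and (2.4) together are equivalent to*

$$\nu_n(\mathbb R^p)\to\int m\quad\text{and}\quad\|H_q\nu_n-m\|\to0\ \text{ for every }q,\quad\text{in probability}.\tag{3.5}$$

*They imply that $\mathcal E(\nu_n)\to\alpha_1/2$ in probability.*

**PROOF.** By passing to almost surely convergent subsequences, we may suppose that $\nu_n$ is nonrandom.

Condition (3.5) gives vague convergence and convergence of total mass, hence (2.3). Apply (3.3) and (3.4) to $H_q\nu_n$, and let $q\to\infty$, to get $\mathcal E(\nu_n)\to\alpha_1/2$. The same argument with $v\equiv1$ on $\mathbb R^p$ gives (2.4).

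Conversely, assume (2.3) and (2.4). The Fourier transform of $\kappa^2$ is

$$\Lambda=(2\pi)^{-p}|\hat K|^2*|\hat K|^2 .$$

It is continuous and integrable. It is strictly positive, because the analytic function $\hat K$ is nonzero almost everywhere.

By (2.3), $\Lambda(h\omega)^{1/2}\hat\nu_n(\omega)\to\Lambda(0)^{1/2}\hat m(\omega)$ for every $\omega$. Condition (2.4) says that the $L^2$ norms converge, so the convergence holds in $L^2$. Let $\psi$ be a Schwartz function with $\hat\psi$ of compact support, and put $\psi_h=h^{-p}\psi(\cdot/h)$. The multiplier $\hat\psi(h\omega)\Lambda(h\omega)^{-1/2}$ is uniformly bounded and converges pointwise. Therefore

$$\psi_h*\nu_n\to m\int\psi\quad\text{in }L^2.\tag{3.6}$$

Since $\kappa$ is bounded away from zero near the origin, (2.4) also gives $h^{-p}\sum_Q\nu_n(Q)^2=O(1)$. Young's inequality on the lattice then shows that for any Schwartz function $\psi$,

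$$\|\psi_h*\nu_n\|\le C\sup_x(1+|x|)^{p+1}|\psi(x)|.$$

By approximation, (3.6) holds for every smooth $\psi$ of compact support.

Fix $q$ and $0<\delta<1$. Choose such a $\psi\ge0$ with $\int\psi\le(1+2\delta)^p$ and with $\psi\ge q^p$ on the centred cube of side $(1+\delta)/q$. Let $c^\circ$ be concentric with $c$ and have side $\delta h/q$. On $c^\circ$ we have $H_q\nu_n\le\psi_h*\nu_n$. The indicator of $\bigcup c^\circ$ converges weak-$*$ to $\delta^p$, so by (3.6),

$$\|H_q\nu_n\|^2\le\delta^{-p}\int_{\bigcup c^\circ}(\psi_h*\nu_n)^2\to\Big(\int\psi\Big)^2\|m\|^2 .$$

Letting $\delta\to0$ gives $\limsup\|H_q\nu_n\|\le\|m\|$. By (2.3), $H_q\nu_n\to m$ weakly in $L^2$, and strong convergence follows. ∎

Call a finite sequence $\chi=(\chi_i)$ of random elements of $L^2$ *local* if $E\|\chi_i\|^4<\infty$ and each $\chi_i$ vanishes outside a random set of diameter at most $(2\lambda+\sqrt p)h$. The sequence need not be adapted. With $\|\cdot\|_Q$ denoting the norm of $L^2(Q)$, define

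$$M_j(\chi)=\sum_{i\le j}(E_i-E_{i-1})\chi_i,\qquad V_Q(\chi)=\sum_iE_{i-1}\|\chi_i\|_Q^2,$$

$$R(\chi)=h^p\Big\{\sum_QV_Q(\chi)^2+\sum_iE_{i-1}\|\chi_i\|^4\Big\},$$

$$J(\chi,\chi')=h^{p/2}\sum_i\big\langle(E_i-E_{i-1})\chi_i,\,M_{i-1}(\chi')\big\rangle .$$

Write $M(\chi)$ for the final value of $M_j(\chi)$.

**LEMMA 2.** *For local sequences $\chi,\chi'$ and positive $a,a',x$,*

$$EJ(\chi,\chi')^2\le C\{ER(\chi)\,ER(\chi')\}^{1/2},\tag{3.7}$$

$$P\{|J(\chi,\chi')|>x\}\le C(aa')^{1/2}x^{-2}+P\{R(\chi)>a\}+P\{R(\chi')>a'\}.\tag{3.8}$$

*For $\mathcal F_{n0}$-measurable $\beta\in L^4$, the predictable variation of $\langle M(\chi),\beta\rangle$ is at most $CR(\chi)^{1/2}\|\beta\|_4^2$.*

**PROOF.** Each $\chi_i$ is supported on a bounded number of cubes. Hence, for $\mathcal F_{n,i-1}$-measurable $F$,

$$E_{i-1}\langle(E_i-E_{i-1})\chi_i,F\rangle^2\le E_{i-1}\langle\chi_i,F\rangle^2\le C\sum_Q\|F\|_Q^2\,E_{i-1}\|\chi_i\|_Q^2 .$$

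Taking $F=\beta$, and using Cauchy–Schwarz with $\sum_Q\|\beta\|_Q^4\le h^p\|\beta\|_4^4$, proves the last assertion. Taking $F=M_{i-1}(\chi')$ gives

$$EJ^2\le Ch^pE\sum_QV_Q(\chi)\max_j\|M_j(\chi')\|_Q^2\le C\{ER(\chi)\}^{1/2}\Big\{h^p\sum_QE\max_j\|M_j(\chi')\|_Q^4\Big\}^{1/2}.$$

Apply (3.1) in each space $L^2(Q)$, and note that $\sum_Q\|\cdot\|_Q^4\le\|\cdot\|^4$. The expression in the last braces is then at most $C\,ER(\chi')$, which proves (3.7).

The value of $R(\chi)$ computed from $\chi_1,\dots,\chi_i$ is $\mathcal F_{n,i-1}$-measurable and nondecreasing in $i$. Replace $\chi_i$ by zero when this value exceeds $a$. The stopped sequence has $R\le a$, and it coincides with $\chi$ on $\{R(\chi)\le a\}$. Stop $\chi'$ in the same way at $a'$, and apply (3.7) to obtain (3.8). ∎

The rest of the proof has four steps.

(i) *Reductions.* Put $z_i=N^{-1/2}e_i$, $\xi_i=z_i\phi_{X_i}$ and $M=\sum\xi_i$. On $A$ we have $M=n^{1/2}(\hat\mu_n-\tilde\mu_n)\hat f_n$. Setting $\beta=0$ outside $A$, we get $S_n(\beta)=\langle M,\beta\rangle$.

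For a local sequence $\chi$ of martingale differences, define

$$U(\chi;v)=h^{p/2}\Big\{\int M(\chi)^2v-\sum_iE_{i-1}\int\chi_i^2v\Big\}=2J(\chi v,\chi)+D(\chi;v).\tag{3.9}$$

Here $D(\chi;v)=h^{p/2}\sum_i(E_i-E_{i-1})\int\chi_i^2v$ has predictable variation at most $Ch^p\sum E_{i-1}\|\chi_i\|^4$. Then $U_n=U(\xi;v_n)$. By (2.1) and Lemma 1,

$$h^p\sum_iEz_i^4=O(N^{-1}),\qquad R(\xi)\le C\|H_1\nu_n\|^2+O_p(N^{-1})\le C+o_p(1).\tag{3.10}$$

Thus $D(\xi;v_n)$ and $D(\xi;v)$ are $o_p(1)$. Since $R\{\xi(v_n-v)\}=o_p(1)$, (3.8) allows us to take $v_n=v$.

The predictable variation of $S_n\{\beta1(|x|>T)\}$ is at most $C\nu_n(|y|\ge T-\lambda h)$. By (2.3) and (3.2), we may therefore assume that $\beta$ has compact support.

(ii) *Making the cell variances nonrandom.* Fix $q$. In this step $C$ does not depend on $q$. Let $m_q=\min(m,q)1(|x|\le q)$, and put

$$\tau_c=\sum_{X_i\in c}E_{i-1}z_i^2=h^{-p}\nu_n(c),\qquad t_c=h^{-p}\int_cm_q\le1 .$$

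For fixed $q$, the set $\mathcal C=\{c:t_c>0\}$ has $O(h^{-p})$ members. For an array $x=(x_c)$ write $[x]^2=(hq)^p\sum_cx_c^2$. Then

$$h^p\sum_Q\Big(\sum_{c\subseteq Q}|x_c|\Big)^2\le[x]^2,\qquad[t]\le\|m\|,\tag{3.11}$$

and by Lemma 1,

$$[\tau-t]=\|H_q\nu_n-H_qm_q\|=\|m-m_q\|+o_p(1).\tag{3.12}$$

We modify the data so that cell $c$ receives total conditional variance exactly $t_c$. If $X_i\in c$, define $\theta_i$ recursively as the largest number in $[0,1]$ for which

$$\sum_{j\le i,\ X_j\in c}\theta_j^2E_{j-1}z_j^2\le t_c .$$

Then $\theta_i$ is $\mathcal F_{n,i-1}$-measurable, and the final value of this sum is $\min(\tau_c,t_c)$. Because $(1-\theta_i)^2\le1-\theta_i^2$, the discarded terms $(1-\theta_i)z_i$ have total conditional variance at most $|\tau_c-t_c|$ in cell $c$.

Next, with $\eta=N^{-1/4}$, put

$$z_i'=\theta_i(E_i-E_{i-1})\{z_i1(|z_i|\le\eta)\},\qquad z_i''=\theta_iz_i-z_i',$$

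$$u_c=\sum_{X_i\in c}\theta_i^2E_{i-1}\{z_i^21(|z_i|>\eta)\}.$$

The $z_i''$ have total conditional variance at most $u_c$ in cell $c$. Since $u_c\le t_c\le1$,

$$E[u]^2\le(hq)^p\eta^{-2}\sum_iEz_i^4\to0 .\tag{3.13}$$

As $E_{i-1}z_i=0$, truncating and recentring reduce the variance in cell $c$ by at most $2u_c$. So the shortfall $\rho_c=t_c-\sum_{X_i\in c}E_{i-1}z_i'^2$ satisfies

$$0\le\rho_c\le|\tau_c-t_c|+2u_c .$$

For $i\le n$ and $X_i\in c$, let $\tilde\xi_i=z_i'\phi_{y_c}$. Extend the sequence and the filtration by one step for each $c\in\mathcal C$. At that step put $\xi_i=0$ and $\tilde\xi_i=\rho_c^{1/2}\zeta_c\phi_{y_c}$, where the $\zeta_c$ are independent standard normal variables, independent of $\mathcal F_{nn}$.

For $i\le n$,

$$\xi_i-\tilde\xi_i=\{(1-\theta_i)z_i+z_i''\}\phi_{X_i}+z_i'(\phi_{X_i}-\phi_{y_c}).$$

The sum of $E_{i-1}\|\xi_i-\tilde\xi_i\|^2$ over all steps belonging to $c$ is therefore at most

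$$C(|\tau_c-t_c|+u_c+\delta_q^2t_c).$$

These steps contribute to $V_Q$ only if $Q$ is within distance $Ch$ of $c$. The fourth-moment parts of $R(\xi-\tilde\xi)$ and $R(\tilde\xi)$ are at most $O_p(N^{-1})+C[\rho]^2$. Hence (3.11)–(3.13) give

$$R(\xi-\tilde\xi)\le C(\|m-m_q\|^2+\delta_q^4)+o_p(1),\qquad R(\tilde\xi)\le C+o_p(1).$$

The predictable variation of $D(\tilde\xi;v)$ obeys the first of these bounds too. Now

$$J(\xi v,\xi)-J(\tilde\xi v,\tilde\xi)=J\{(\xi-\tilde\xi)v,\xi\}+J(\tilde\xi v,\xi-\tilde\xi).$$

Lemma 2 and (3.2) show that for every $x>0$,

$$\lim_{q\to\infty}\limsup_{n\to\infty}P\big\{|U(\xi;v)-U(\tilde\xi;v)|+|\langle M-M(\tilde\xi),\beta\rangle|>x\big\}=0 .\tag{3.14}$$

(iii) *Replacement by normal variables.* Fix real $\ell_1,\ell_2$. In this step constants may depend on $q,\ell_1,\ell_2$. Let $a_{cc'}=a(y_c,y_{c'})$ and $b(y)=\int K_h(x-y)\beta(x)\,dx$. For $w\in\mathbb R^{\mathcal C}$ define the nonrandom function

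$$\Psi(w)=h^{p/2}\Big\{\ell_1\Big(\sum_{c,c'}a_{cc'}w_cw_{c'}-\sum_ca_{cc}t_c\Big)+\ell_2\sum_cb(y_c)w_c\Big\}.$$

For $0\le j\le n$ put

$$w_c(j)=\sum_{i\le j,\ X_i\in c}z_i',\qquad\rho_c(j)=t_c-\sum_{i\le j,\ X_i\in c}E_{i-1}z_i'^2 .$$

Note that $z_i'=0$ if the cell of $X_i$ is not in $\mathcal C$. With products of vectors taken coordinatewise, the construction gives

$$\ell_1U(\tilde\xi;v)+\ell_2\langle M(\tilde\xi),\beta\rangle=\Psi\{w(n)+\rho(n)^{1/2}\zeta\}.$$

Let $F(w,\rho)=E\exp\{\mathrm i\Psi(w+\rho^{1/2}\zeta)\}$ for $\rho\in[0,1]^{\mathcal C}$. Write $c'\sim c$ if $|y_c-y_{c'}|\le2\lambda h$. Each cell has boundedly many such neighbours. We have

$$|\partial_c\Psi|\le Ch^{p/2}\Big(1+\sum_{c'\sim c}|w_{c'}|\Big),\qquad|\partial_c^2\Psi|\le Ch^{p/2},\qquad\partial_c^3\Psi=0 .$$

It follows that

$$|\partial^3F/\partial w_c^3|\le Ch^p\Big(1+\sum_{c'\sim c}|w_{c'}|^3\Big).\tag{3.15}$$

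Write $F_j=F\{w(j),\rho(j)\}$ and $\varsigma_j^2=E_{j-1}z_j'^2$, and condition on $\mathcal F_{n,j-1}$. This fixes $w(j-1)$, $\rho(j)$ and the cell $c$ containing $X_j$. If $c\in\mathcal C$, let $\mathbf 1_c$ be the corresponding unit vector and put $\varphi(x)=F\{w(j-1)+x\mathbf 1_c,\rho(j)\}$.

Then $F_j=\varphi(z_j')$, while $F_{j-1}$ is the mean of $\varphi$ under $N(0,\varsigma_j^2)$. The two laws have the same first two moments, and $|z_j'|\le2\eta$, $\varsigma_j\le\eta$. Taylor's formula and (3.15) give

$$|E_{j-1}F_j-F_{j-1}|\le Ch^p\eta\,\varsigma_j^2\Big(1+\sum_{c'\sim c}\max_i|w_{c'}(i)|^3\Big).$$

The $\varsigma_j^2$ belonging to one cell add to at most $1$. By (3.1), $E\max_i|w_c(i)|^4\le C$. Since $\mathcal C$ has $O(h^{-p})$ members, summing over $j$ yields

$$\sup_{B\in\mathcal F_{n0}}\big|E(1_BF_n)-P(B)F(0,t)\big|\le C\eta\to0 .\tag{3.16}$$

(iv) *The normal quadratic form.* After an orthogonal change of variables, $\Psi(t^{1/2}\zeta)$ has the form $\sum_j\{\lambda_j(\zeta_j^2-1)+\pi_j\zeta_j\}$. The matrix $(a_{cc'})$ has bounded absolute row sums for fixed $q$, so $\max|\lambda_j|=O(h^{p/2})$. The variance is

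$$\Sigma_{nq}=2\sum_j\lambda_j^2+\sum_j\pi_j^2=2\ell_1^2\mathcal E(\nu^*)+\ell_2^2\int b^2\,d\nu^*,$$

where $\nu^*$ puts mass $\int_cm_q$ at $y_c$. This is bounded in $n$. Therefore

$$F(0,t)=\prod_j(1-2\mathrm i\lambda_j)^{-1/2}\exp\Big\{-\mathrm i\lambda_j-\frac{\pi_j^2}{2(1-2\mathrm i\lambda_j)}\Big\}=e^{-\Sigma_{nq}/2}+o(1).$$

The function $b$ varies by at most $C\delta_q$ within a cell, with $C$ independent of $q$. It converges boundedly to $\beta$ almost everywhere. Together with (3.3) and (3.4), this gives

$$\lim_{q\to\infty}\limsup_{n\to\infty}\Big|\Sigma_{nq}-\ell_1^2\alpha_1-\ell_2^2\int\beta^2m\Big|=0 .$$

Combining this with (3.14) and (3.16), we find that uniformly in $B\in\mathcal F_{n0}$,

$$E\big[1_B\exp\{\mathrm i\ell_1U_n+\mathrm i\ell_2S_n(\beta)\}\big]-P(B)\exp\Big\{-\tfrac12\Big(\ell_1^2\alpha_1+\ell_2^2\int\beta^2m\Big)\Big\}\to0 .$$

Apply the continuity theorem to the laws conditional on $B_n$, along subsequences on which $P(B_n)$ has a positive limit. This proves the first assertion.

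For (2.5), let $\nu_n'$ put mass $e_i^2/n$ at $X_i$. By orthogonality of martingale differences,

$$E\|H_q\nu_n'-H_q\nu_n\|^2\le n^{-2}(q/h)^p\sum_iEe_i^4\to0,\qquad E\{(\nu_n'-\nu_n)(\mathbb R^p)\}^2\to0 .\tag{3.17}$$

Lemma 1 gives $2\mathcal E(\nu_n')\to\alpha_1$ in probability. The terms with $i=j$ contribute $O_p(N^{-1})$ to $\mathcal E(\nu_n')$. So the ratio in (2.5) equals $2J(\xi v,\xi)/\{\alpha_1+o_p(1)\}^{1/2}$, and (2.5) follows from (3.9). ∎

**PROOF OF THEOREM 2.** On $A$ we have $(\hat\mu_n-\mu)\hat f_n=n^{-1/2}M+g_n$. Hence

$$I_n-C_n-\int g_n^2v_n=n^{-1/2}\{N^{-1/2}U_n+2\langle Mv_n,g_n\rangle\}.\tag{3.18}$$

We shall prove that

$$\langle Mv_n,g_n\rangle=h^2S_n(\gamma v)+o_p(h^2+N^{-1/2}).\tag{3.19}$$

Given this, $Z_n$ is, up to $o_p(1)$, a linear combination of $\alpha_1^{-1/2}U_n$ and $2\alpha_2^{-1/2}S_n(\gamma v)$. The coefficients are nonrandom and their squares add to one. Theorem 1, applied along subsequences on which the coefficients converge, then gives (2.8).

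Let $g_n^*$ denote the left side of (2.6). We treat its four terms, and then $g_n-g_n^*$.

(i) *The term $\Gamma f$.* If $\beta$ is $\mathcal F_{n0}$-measurable and bounded by a constant $B$, then

$$E|\langle M,\beta\rangle|^2\le B^2n^{-1}\sum_iEe_i^2\le CB^2.\tag{3.20}$$

By (S) and Taylor's formula, $h^{-2}\Gamma f\to\gamma$ uniformly on $A$. Therefore $\langle Mv_n,\Gamma f\rangle=h^2S_n(\gamma v)+o_p(h^2)$.

(ii) *The terms $r_1$ and $r_2$.* Lemma 2, (3.2) and (3.10) show that $\langle Mv_n,r_1\rangle=o_p(h^2+N^{-1/2})$. Since $E\|M\|^2=O(h^{-p})$, Cauchy–Schwarz gives the same bound for $r_2$.

(iii) *The term $\Gamma r_3$.* Let $\mathbf e_\omega(y)=e^{\mathrm i\omega\cdot y}$. Write $\mathbf e_\omega(y)=\mathbf e_\omega(x)+\{\mathbf e_\omega(y)-\mathbf e_\omega(x)\}$ in the definition of $\Gamma$. By (S),

$$\sup_x|\Gamma\mathbf e_\omega(x)|\le Ch^2(1+|\omega|).\tag{3.21}$$

Fourier inversion and Cauchy–Schwarz give, simultaneously for all $r$,

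$$|\langle Mv_n,\Gamma r\rangle|^2\le C\|r\|_{(s)}^2\int|\langle Mv_n,\Gamma\mathbf e_\omega\rangle|^2(1+|\omega|^2)^{-s}\,d\omega .$$

By (3.20) and (3.21), the integral has mean $O(h^4)$, because $2s-2>p$. Hence $\langle Mv_n,\Gamma r_3\rangle=o_p(h^2)$, however $r_3$ depends on the errors.

(iv) *The difference $g_n-g_n^*$.* This vanishes if $d=1$. Otherwise, for $1\le l<d$, let $\chi_i^l=n^{-1/2}h^{-1}G_{i+l}$ for $i\le n-l$, and $\chi_i^l=0$ for larger $i$. These sequences are local, and $\|\chi_i^l\|^2\le C/N$. Telescoping the conditional expectations gives

$$g_n-g_n^*=n^{-1/2}h\sum_{l=1}^{d-1}M(\chi^l).\tag{3.22}$$

For bounded nonnegative variables $x_i$, put $T_j=\sum_{i\le j}E_{i-1}x_i$. Then $T_j$ is $\mathcal F_{n,j-1}$-measurable, so

$$ET_n^2\le2E\sum_jT_jx_j\le2E\Big(T_n\sum_jx_j\Big).$$

Thus $ET_n^2\le4E(\sum x_j)^2$. Apply this with $x_i=\|\chi_i^l\|_Q^2$, sum over $Q$, and use (2.7). Uniformly in $l$,

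$$ER(\chi^l)\le Ch^pN^{-2}(n+n^2h^p)\le C .$$

Now expand

$$h^{p/2}\langle Mv_n,M(\chi^l)\rangle=J(\xi v_n,\chi^l)+J(\chi^l,\xi v_n)+h^{p/2}\sum_iz_i(E_i-E_{i-1})\langle\phi_{X_i}v_n,\chi_i^l\rangle .$$

Stop $\xi$ at level $a$, as in the proof of Lemma 2. By (3.7), the first two terms then have second moments at most $Ca^{1/2}$, uniformly in $l$. In view of (3.10), their sum over $l$ is $O_p(d)$.

The inner product in the third term is bounded by $CN^{-1/2}$. It vanishes unless $X_i,X_{i+l}\in A^\varepsilon$ and $|X_i-X_{i+l}|\le2\lambda h$. By Hölder's inequality and (2.7), the mean absolute value of the third term is at most

$$Ch^{p/2}N^{-1}h^{3p/4}\sum_i(Ee_i^4)^{1/4}\le Ch^{p/4}.$$

So (3.22) gives $\langle Mv_n,g_n-g_n^*\rangle=O_p(dhN^{-1/2})=o_p(N^{-1/2})$. This proves (3.19).

Finally, assume Hall's conditions, and let $\mathcal F_{ni}=\sigma(X_1,\dots,X_n,Y_1,\dots,Y_i)$. Conditions (2.1), (2.2) and (S) are immediate. By independence, $E\|H_q\nu_n-H_qm\|^2=O(N^{-1})$, and with the law of large numbers this gives (3.5). In (B) take $d=1$, $r_1=g_n-\Gamma f$ and $r_2=r_3=0$. The fourth-moment bound for independent sums gives

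$$E\|r_1\|_4^4\le C\int_A\{n^{-2}(EG_1^2)^2+n^{-3}EG_1^4\}\le Ch^4(N^{-2}+N^{-3}).$$

Thus $\|r_1\|_4=o_p(N^{-1/2})$, as required. ∎

**PROOF OF THEOREM 3.** We have $m\in L^1\cap L^2$, because $f$ is bounded and $Ee_0^4<\infty$. The ergodic theorem gives $\nu_n(\mathbb R^p)\to\int m$. By Lemma 1, conditions (2.3) and (2.4) will follow from convergence of the histograms.

In this proof $E_i$ denotes expectation given $\mathcal F_i$ for negative $i$ also. This changes at most $d$ terms on the left of (2.6). The change has norm at most $Cdn^{-1}h^{1-p/2}=o(n^{-1/2})$, and is absorbed into $r_2$.

(i) For $g\in L^2$, Cauchy–Schwarz gives

$$|E_{-d}\{\sigma_0^2g(X_0)\}|\le(E_{-d}\sigma_0^4)^{1/2}\|f_0\|_\infty^{1/2}\|g\| .$$

So the measure $B\mapsto E_{i-d}\{\sigma_i^21(X_i\in B)\}$ has a density $m^{(i)}$ with $E\|m^{(i)}\|<\infty$ and $Em^{(i)}=m$. The ergodic theorem for integrable random elements of a separable Hilbert space shows that $\bar m=n^{-1}\sum m^{(i)}\to m$ in $L^2$.

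The difference $H_q\nu_n-H_q\bar m$ is an average of $n$ centred terms. Each has mean square norm at most $(q/h)^pE\sigma_0^4$, and terms at least $d$ apart are orthogonal. Hence $E\|H_q\nu_n-H_q\bar m\|^2=O(N^{-1})$, and (3.5) follows.

For (B), note that $E_{j-d}G_j=\Gamma f_j$, where $f_j$ is the shift of $f_0$. Take $r_3=n^{-1}\sum(f_j-f)$. The same ergodic theorem, now in the norm $\|\cdot\|_{(s)}$, gives $\|r_3\|_{(s)}\to0$.

(ii) We use the covariance inequality of Dehling and Philipp (1982). If Hilbert-valued variables $W,W'$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then for $2<r\le\infty$,

$$|E\langle W,W'\rangle-\langle EW,EW'\rangle|\le C\alpha^{1-2/r}\|W\|_{L^r(P)}\|W'\|_{L^r(P)} .$$

With $r=b/2$ this gives

$$E\|H_q\nu_n'-H_qm\|^2\le Cq^pN^{-1}\Big\{1+\sum_{j\le n}\alpha(j)^{1-4/b}\Big\}\to0 .$$

Then (3.5) follows from (3.17), whose proof used only (2.1).

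For (B), put $\Delta_j=E_{j-d}G_j-\Gamma f$ and $r_2=n^{-1}\sum\Delta_j$. For $j\ge0$, the case $r=\infty$ of the inequality gives

$$|E\langle\Delta_0,\Delta_j\rangle|=|E\langle\Delta_0,G_j-EG_j\rangle|\le Ch^{2-p}\alpha(j+d).$$

Hence $E\|r_2\|^2\le Cn^{-1}h^{2-p}d^{1-\vartheta}$. Choose $0<\theta<1$ with $\theta(\vartheta-1)>p-2$, and take $d=\lceil h^{-\theta}\rceil$. Then $dh\to0$ and $\|r_2\|=o_p(n^{-1/2})$. ∎

**PROOF OF THEOREM 4.** (i) Sufficiency is Theorem 1. For necessity, (3.9) and (2.1) give $U_n=T_n+o_p(1)$, where

$$T_n=n^{-1}h^{-p/2}\sum_{i\ne j}e_ie_j\kappa\{(X_i-X_j)/h\}.$$

Moreover $ET_n^2$ is twice the left side of (2.4), up to $O(N^{-1})$.

For real martingale differences $x_i$, the inequalities of Burkholder and Minkowski give $\{E(\sum x_i)^4\}^{1/2}\le C\sum(Ex_i^4)^{1/2}$. Applying this twice yields $ET_n^4\le C(ET_n^2)^2$. Suppose $T_n\to N(0,\alpha_1)$. The Paley–Zygmund inequality shows that $ET_n^2$ is bounded. So $ET_n^4$ is bounded, and $ET_n^2\to\alpha_1$. This is (2.4).

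(ii) Let $K$ be uniform on $[-\frac12,\frac12]$, so that $\int\kappa^2=\frac23$. Take $\mu=0$, $n=2\ell^2$ and $h=1/\ell$. Put $X_i=(i-1)/\ell^2$ for $i\le\ell^2$, and let $U'$ be the contribution of these observations to $U_n$.

If $U'\le0$, use the points $2+X_i$ for the second half of the sample. If $U'>0$, use these points rounded down to multiples of $h$. In both cases (2.3) holds and $\|\hat f_n-m\|\to0$, where $m=\frac12$ on $[0,1]\cup[2,3]$ and $m=0$ elsewhere.

The two halves have disjoint windows, so $U_n=U'+U''$. Theorem 1, applied to the unrounded design with $A=[-\frac12,\frac32]$, gives $U'\to W\sim N(0,\frac13)$. Given the first half, $U''$ has this same limit if $U'\le0$. If $U'>0$, it is distributed as $\frac12\ell^{-1/2}\sum_{j\le\ell}(\zeta_j^2-1)$, which tends to $N(0,\frac12)$.

The limit of $U_n$ therefore has mean zero and third moment $3(\frac12-\frac13)E\max(W,0)>0$. It is not normal. ∎

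**PROOF OF THEOREM 5.** (i) Changing the weight alters $U_n$ by at most

$$h^{p/2}\sup|v_n^*-v_n|\Big(\|M\|^2+\sum_iE_{i-1}\|\xi_i\|^2\Big)=o_p(1).$$

It alters $\langle Mv_n,g_n\rangle$ by $o_p(1)\|g_n\|$.

Assume the conditions of Theorem 2. Since $A$ is bounded, (2.6) and (3.21) give $\|g_n^*\|=O_p(h^2+N^{-1/2})$. Also $E\|M(\chi^l)\|^2\le Ch^{-p}$, so (3.22) gives $\|g_n-g_n^*\|=O_p(dhN^{-1/2})$. The result follows from (3.18).

(ii) Let the $Y_i$ be independent standard normal variables, and take $X_i=(Y_{i-1},\dots,Y_{i-p})$, $\mu=0$, $A=[0,1]^p$ and $v=1_A$. Theorem 3(i) applies with $d=p+1$. For $x\in A$ put

$$W(x)=N^{-1/2}\sum_iY_iK\{(x-X_i)/h\},\qquad V(x)=N^{-1}\sum_iK^2\{(x-X_i)/h\}.$$

Let $W'$ be $W$ without its last term. It is a function of $X_1,\dots,X_n$. Take $v_n^*=1+h^{p/2}\min(W'^2,1)$ on $A$. Writing $U_n^*$ and $U_n$ for the statistics with weights $v_n^*$ and $v$, we have

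$$U_n^*-U_n=\int_A(W^2-V)\min(W'^2,1).\tag{3.23}$$

The $X_i$ are $p$-dependent. Hence $V(x)\to\varsigma^2(x)=f(x)\int K^2$ in mean square, uniformly on $A$, and $ER(\xi)=O(1)$. By (3.1), $EW^4(x)\le C$. The martingale central limit theorem under Lyapunov's condition gives $W(x)\to N\{0,\varsigma^2(x)\}$, and $W(x)-W'(x)\to0$ in probability.

So (3.23) is bounded in mean square, and its mean tends to

$$\int_A\operatorname{cov}\{\varsigma^2(x)\zeta^2,\ \min(\varsigma^2(x)\zeta^2,1)\}\,dx>0,$$

where $\zeta$ is standard normal. By (3.7) and (3.9), $U_n$ has mean zero and bounded variance. Thus $U_n^*$ is uniformly integrable and its mean has a positive limit. It cannot converge to $N(0,\alpha_1)$. ∎

## References

ATCHADÉ, Y. F. and CATTANEO, M. D. (2011). Limit theorems for quadratic forms of Markov chains. arXiv:1108.2743.

BOLTHAUSEN, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10** 672–688.

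DEHLING, H. and PHILIPP, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

DVORETZKY, A. (1972). Asymptotic normality for sums of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 513–535.

FAN, Y. and LI, Q. (1999). Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing. *J. Nonparametr. Statist.* **10** 245–271.

GAO, J. and HONG, Y. (2008). Central limit theorems for generalized U-statistics with applications in nonparametric specification. *J. Nonparametr. Statist.* **20** 61–76.

GYÖRFI, L. (1981). Strong consistent density estimate from ergodic sample. *J. Multivariate Anal.* **11** 81–84.

HALL, P. (1984). Integrated square error properties of kernel estimators of regression functions. *Ann. Statist.* **12** 241–260.

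HÄRDLE, W. and MAMMEN, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

HJELLVIK, V., YAO, Q. and TJØSTHEIM, D. (1998). Linearity testing using local polynomial approximation. *J. Statist. Plann. Inference* **68** 295–321.

IMAI, S. and KOIKE, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

KANKANALA, S. and ZINDE-WALSH, V. (2022). Kernel-weighted specification testing under general distributions. arXiv:2204.01683.

KIM, T. Y., LUO, Z.-M. and KIM, C. (2011). The central limit theorem for degenerate variable U-statistics under dependence. *J. Nonparametr. Statist.* **23** 683–699.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

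LEUCHT, A. and NEUMANN, M. H. (2013). Degenerate U- and V-statistics under ergodicity: asymptotics, bootstrap and applications in statistics. *Ann. Inst. Statist. Math.* **65** 349–386.

NADARAYA, E. A. (1964). On estimating regression. *Theory Probab. Appl.* **9** 141–142.

NEUMANN, M. H. and KREISS, J.-P. (1998). Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26** 1570–1613.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

TENREIRO, C. (1997). Loi asymptotique des erreurs quadratiques intégrées des estimateurs à noyau de la densité et de la régression sous des conditions de dépendance. *Portugal. Math.* **54** 187–213.

WANG, Q. and PHILLIPS, P. C. B. (2012). A specification test for nonlinear nonstationary models. *Ann. Statist.* **40** 727–758.

WATSON, G. S. (1964). Smooth regression analysis. *Sankhyā Ser. A* **26** 359–372.

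WU, W. B. and MIELNICZUK, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.
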